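# Global Convergence of One-Unit Tanh ICA for Unimodal Strongly Sub- and Super-Gaussian Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the log cosh contrast of one-unit ICA, with exact expectations and arbitrary gain, on whitened mixtures of independent non-Gaussian sources of finite variance. Each source is either strongly super-Gaussian, or unimodal and strongly sub-Gaussian. The densities may all differ, and both types may occur together. We show that the local minima are exactly the super-Gaussian sources, and the local maxima exactly the sub-Gaussian sources, whenever the type in question is present. If the $n$ densities come from a fixed finite set and have finite fourth moments, the gradient rule with a small constant step and a random start finds a source of that type in $O(n\log n)$ iterations with high probability. If all sources are strongly super-Gaussian, unmodified FastICA with the tanh non-linearity converges to a source from almost every start. Examples show that unimodality cannot be dropped, and that density crossing cannot replace the strong conditions.

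## 1 Introduction

Benveniste, Goursat, and Ruget [3] showed that blind deconvolution can be posed as a minimization without spurious local minima when the input density is log-concave or log-convex in $x^2$. Palmer, Kreutz-Delgado, and Makeig [20] named these classes *strongly sub-* and *super-Gaussian*, and extended the result to star-shaped non-linearities for i.i.d. strongly super-Gaussian sources. They noted that the sub-Gaussian side is held back by its lack of closure under convolution. Both arguments rotate a pair of sources with a common density. In ICA, however, the sources usually have different densities and may be of both types. One would also like to know whether the algorithms in actual use reach a source, and how soon.

Global results are available for kurtosis [5, 14], and for other contrasts that split into a sum over the sources [2, 18]. The standard contrast, log cosh, does not split. Its general theory gives local convergence [13, 15], and monotone convergence to a critical point under step size conditions [21]. Global analyses exist for i.i.d. Bernoulli–Gaussian sources [10, 22]. Some hypothesis on the sources is necessary: Wei [23] found spurious attractors of FastICA for bimodal densities, and the sign of the kurtosis does not even decide local stability [9].

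In this paper we show that strong sub- and super-Gaussianity, together with unimodality, is a sufficient hypothesis. We work throughout with exact expectations and finite variances. The main tool is a differential inequality for the contrast, which on the sub-Gaussian side comes from total positivity of the tanh kernel. It excludes spurious optima for any mixture containing a source of the type sought (Theorem 2). With finite fourth moments, it also shows that small gradient steps expand a suitable volume, and this gives a nearly linear bound on the number of iterations (Theorem 3). When all sources are strongly super-Gaussian, we prove that FastICA itself converges globally (Theorem 4).

## 2 Definitions and Monotonicity Properties

A symmetric density $p$ is strongly super-Gaussian if $p(\sqrt x)$ is log-convex on $(0,\infty)$, and strongly sub-Gaussian if $p(\sqrt x)$ is log-concave there. In the second case $p$ may vanish outside an interval. We use the following two classes, and call the subscript the *type* of the density.

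1. *Super-Gaussian sources.* Let $U_+$ be the set of non-Gaussian, strongly super-Gaussian densities of unit variance. Since $p(\sqrt x)$ is convex and $p$ is integrable, $p$ is strictly decreasing on $(0,\infty)$. The function $r(x)=-p'(x)/(xp(x))$, taken with right derivatives and extended evenly, is positive, non-increasing and non-constant on $(0,\infty)$.
2. *Sub-Gaussian sources.* Let $U_-$ be the set of non-Gaussian, unimodal, strongly sub-Gaussian densities of unit variance. These are log-concave, since $\log p$ is a concave non-increasing function of $x^2$.

The class $U_+$ contains all non-Gaussian Gaussian scale mixtures of unit variance [20], such as the Laplace and logistic densities. Up to scale, the two classes together contain the uniform density and every density proportional to $\exp(-|x|^q)$ with $q>0$, $q\ne2$.

We take three classical facts from [6]. Log-concave densities are closed under convolution. Symmetric unimodal laws are closed under convolution and weak limits. They are exactly the laws of products $BU$, with $B\ge0$ independent of a variable $U$ that is uniform on $[-1,1]$.

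Let $\mathbf x=\mathbf{As}$ be whitened, so that $\mathbf A$ is orthogonal. The sources $s_1,\dots,s_n$, $n\ge2$, are independent with densities $p_i\in U_+\cup U_-$. For $\sigma=\pm1$, let $I_\sigma$ be the set of indices of type $\sigma$. Fix a gain $a>0$ and put
$$\varphi(y)=a^{-1}\log\cosh(ay),\qquad g(y)=\varphi'(y)=\tanh(ay).$$
For a weight vector $\mathbf w$ we write $\mathbf c=\mathbf A^T\mathbf w$, $t_i=c_i^2$, and $y=\mathbf w^T\mathbf x=\mathbf c^T\mathbf s$. The contrast is $L(\mathbf c)=E\{\varphi(y)\}$, and the *separating* vectors are $\mathbf c=\pm\mathbf e_i$. Optimization takes place on the unit sphere, but in this section we allow $\|\mathbf c\|\le1$.

Let $\mathcal F\subset U_+\cup U_-$ be a finite set containing the $p_i$. The letters $\kappa$ and $C$ denote positive constants, possibly different at each use, that depend only on $a$ and $\mathcal F$. In particular they do not depend on $n$.

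### 2.1 Stein kernels and star-shaped functions

For an even function $f\ge0$ with finite second moment, let $f^*(x)=\int_{|x|}^\infty vf(v)\,dv$. For $\psi$ with bounded derivative,
$$\int x\psi(x)f(x)\,dx=\int\psi'(x)f^*(x)\,dx. \tag{1}$$
Thus $p_i^*$ is a probability density, the zero bias transform of $p_i$ [11]. The ratio $\tau=p^*/p$ is the *Stein kernel* of $p$, and $E\{\tau(s)\}=1$.

**Lemma 1** *If $p\in U_\sigma$, then $\sigma\tau$ is non-decreasing and non-constant on the positive half of the support. If $p\in U_+$, then $\tau\ge1/r$, with strict inequality near the origin.*

*Proof.* With $P(x)=p(\sqrt x)$ we have $\tau(\sqrt x)=\frac12\int_0^\infty P(x+v)/P(x)\,dv$. The integrand is non-decreasing in $x$ if $P$ is log-convex, and non-increasing if $P$ is log-concave. If $\tau$ were constant, then $(p^*)'=-xp^*/\tau$ on the support. Since $p^*$ tends to zero at the end of the support, $p$ would be Gaussian.

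For $p\in U_+$ and $x>0$, we have $p(x)=\int_x^\infty r(v)vp(v)\,dv\le r(x)p^*(x)$. Equality requires $r$ to be constant on $(x,\infty)$. ∎

Let $Y_i=y-c_is_i$, which is symmetric and unimodal with variance at most one, and let $H_i(z)=E\{g'(z+Y_i)\}$. Define
$$Z=E\{g'(y)\}=\int H_i(c_ix)p_i(x)\,dx,\qquad D_i=\int H_i(c_ix)p_i^*(x)\,dx,\qquad \bar D=\sum_it_iD_i .$$
These depend only on $\mathbf t$. We have $0<D_i\le a$, and $\frac34g'(2)\le Z\le a$ by Chebyshev's inequality. The contrast is twice continuously differentiable, and (1) gives
$$\partial_iL=c_iD_i,\qquad \partial_i=\partial/\partial c_i. \tag{2}$$
We record its second derivatives in the symmetric matrix
$$\mathbf K=\operatorname{diag}(D_i)-E\{\mathbf{ss}^Tg'(y)\}.$$
If $c_i\neq0$, then $K_{ij}=-c_i\partial_jD_i$ by (2). If $c_i=0$, then $D_i=Z$ and row $i$ of $\mathbf K$ vanishes.

Covariances will be estimated using an independent copy $s'$ of $s$:
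$$\operatorname{Cov}(f_1(s),f_2(s))=\tfrac12E\{(f_1(s)-f_1(s'))(f_2(s)-f_2(s'))\}. \tag{3}$$
By Lemma 1 we may fix $x_0$ such that, for every density in $\mathcal F$,
$$E\{|\tau(s)-\tau(s')|\,|s^2-s'^2|\ ;\ |s|,|s'|\le x_0\}\ge\kappa. \tag{4}$$

**Lemma 2** *The even function $H_i$ decreases on $(0,\infty)$. On $[0,x_0]$ we have $H_i(z)\ge\kappa$ and $-H_i'(z)\ge\kappa z$. For $i\in I_\sigma$,*
$$\sigma(Z-D_i)\ge\kappa t_i .$$

*Proof.* As for $Z$, we have $H_i\ge\frac34g'(x_0+2)$ on $[0,x_0]$. Write $Y_i=BU$. Then $E\{B^2\}\le3$, so $B\le2$ with probability at least $1/4$. Also,
$$-H_i'(z)=E\Big\{\frac{g'(z-B)-g'(z+B)}{2B}\Big\}=E\Big\{\frac{2a\sinh(2az)\sinh(2aB)}{B\,(\cosh 2az+\cosh2aB)^2}\Big\},$$
with the limiting value at $B=0$. This gives the statements about $H_i$.

Now $Z-D_i=-\operatorname{Cov}(\tau_i(s_i),H_i(c_is_i))$, and by Lemma 1 the product in (3) has sign $-\sigma$ or is zero. For $|x|,|x'|\le x_0$ we have $|H_i(c_ix)-H_i(c_ix')|\ge\kappa t_i|x^2-x'^2|$. The bound follows from (4). ∎

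Adapting the terminology of [20], call an odd, bounded function $\psi$ with bounded continuous derivative *strictly star-shaped* if $\psi(x)/x$ is strictly decreasing on $(0,\infty)$. Part (a) of the next lemma is a strict form of [20, Thm. 5], which is stated there without proof.

**Lemma 3** *Let $\psi$ be strictly star-shaped.*

*(a) If $p$ is a symmetric density with $p(\sqrt x)$ convex, then the convolution of $\psi$ and $p$ is strictly star-shaped.*

*(b) If $s$ has a density $p\in U_+$, then $E\{\psi'(s)-s\psi(s)\}>0$.*

*Proof.* (a) The density is a mixture of the functions $(b^2-x^2)_+$, $b>0$. It is therefore enough to treat $\Psi(x)=\int(b^2-(x-v)^2)_+\psi(v)\,dv$. For $x>0$, since $\psi$ is odd,
$$x\Psi'(x)-\Psi(x)=\int_{x-b}^{x+b}(v^2-x^2-b^2)\psi(v)\,dv=\frac12\int_{(x-b)^2}^{(x+b)^2}(u-x^2-b^2)\frac{\psi(\sqrt u)}{\sqrt u}\,du .$$
This is negative, because $x^2+b^2$ is the midpoint of the last interval.

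(b) Integration by parts gives $E\{\psi'(s)\}=E\{s\,r(s)\psi(s)\}$, and likewise $E\{s^2r(s)\}=1$. The quantity in question is therefore the covariance of $r(x)$ and $\psi(x)/x$ under the density $x^2p(x)$. It is positive by (3). ∎

### 2.2 Total positivity and strong sub-Gaussianity

A kernel $k(z,v)\ge0$ is *totally positive of order two* ($TP_2$) if
$$k(z,v)k(z',v')\ge k(z,v')k(z',v)\qquad\text{for } z<z',\ v<v'.$$
Compositions $\int k_1(z,v)k_2(v,\lambda)\,dv$ of $TP_2$ kernels are $TP_2$, and $f(z-v)$ is $TP_2$ when $f$ is log-concave [16]. A sum of sources from $U_-$ need not be strongly sub-Gaussian, but it is log-concave. For tanh this turns out to be enough.

**Lemma 4** *Let $Y$ have a symmetric log-concave density $f$, and let $H_\lambda(z)=E\{g'(z+\lambda Y)\}$ for $\lambda>0$. Then $\partial_\lambda\log H_\lambda(z)$ is non-decreasing in $z>0$.*

*Proof.* We have $H_\lambda(z)=\lambda^{-1}\int_0^\infty k(z,v)f(v/\lambda)\,dv$, where
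$$k(z,v)=g'(z+v)+g'(z-v)=4a\,\frac{1+\alpha\beta}{(\alpha+\beta)^2},\qquad \alpha=\cosh2az,\quad\beta=\cosh2av .$$
Since $\partial_\alpha\partial_\beta\log k=(1+\alpha\beta)^{-2}+2(\alpha+\beta)^{-2}>0$, the kernel $k$ is $TP_2$ on $(0,\infty)^2$. The function $\log f$ is concave and non-increasing on $(0,\infty)$, so $f(e^u)$ is log-concave in $u$. Hence $f(v/\lambda)$ is $TP_2$ in $(v,\lambda)$. By composition, $H_{\lambda'}(z)/H_\lambda(z)$ is non-decreasing in $z$ for $\lambda'>\lambda$. Let $\lambda'\downarrow\lambda$. ∎

Consider the vector fields
$$V_i=c_i\partial_i-t_i\sum_jc_j\partial_j .$$
On the sphere, $V_i$ points along the great circle toward source $i$. It scales $c_i$ at rate $1-t_i$ and scales $Y_i$ at rate $-t_i$. Summing over the indices with $c_i\ne0$, define
$$T=\sum_iV_iD_i=-\operatorname{tr}\big((\mathbf I-\mathbf{cc}^T)\mathbf K\big),\qquad W=\frac1Z\sum_iD_iV_iZ=\frac1Z\sum_j(D_j-\bar D)\,c_j\partial_jZ. \tag{5}$$

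**Lemma 5** *If $\mathbf c$ is supported in $I_-$, then $T-W\ge\kappa\sum_it_i(1-t_i)$.*

*Proof.* Since $T-W=Z\sum_iV_i(D_i/Z)$, it suffices to show that $V_i(D_i/Z)\ge\kappa t_i(1-t_i)$. We may assume $c_i>0$. The ratio $D_i/Z$ is the mean of the bounded function $\tau_i$ under the density $q(x)=p_i(x)H_i(c_ix)/Z$. Differentiating under the integral,
$$V_i(D_i/Z)=\operatorname{Cov}_q(\tau_i,\chi),\qquad \chi(x)=V_i\log H_i(c_ix).$$
Put $z=c_ix$ and $\rho=-H_i'/H_i$, and take $Y=Y_i$ in Lemma 4. Then
$$\chi(x)=-(1-t_i)\,z\rho(z)-t_i\,\partial_\lambda\log H_\lambda(z)\big|_{\lambda=1},$$
where the last term is absent if $Y_i=0$. By Lemma 4 that term, with its sign, is non-increasing in $z>0$.

Both $g'$ and the law of $Y_i$ are log-concave, so $H_i$ is log-concave and $\rho$ is non-decreasing. By Lemma 2, $\rho(z)\ge\kappa z$ on $[0,x_0]$. Hence $z\rho(z)$ increases on $(0,\infty)$, and
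$$z'\rho(z')-z\rho(z)\ge(z'-z)\rho(z')\ge\kappa(z'^2-z^2),\qquad 0<z<z'\le x_0 .$$
Thus $\chi$ and $\tau_i$ are both non-increasing in $|x|$. For $|x|,|x'|\le x_0$ we have $|\chi(x)-\chi(x')|\ge\kappa t_i(1-t_i)|x^2-x'^2|$, and $q\ge\kappa p_i$ on this range. Now apply (3) and (4). ∎

### 2.3 Spherical representations and strong super-Gaussianity

Suppose for the moment that the fourth moments are finite, so that $p_i^{**}=(p_i^*)^*$ has finite mass $E\{s_i^4\}/3$. Let $Q_j$ be the integral of $g'''(\sum_lc_lx_l)$ against $\prod_lp_l(x_l)$, with $p_j$ replaced by $p_j^*$. Define $Q_{ij}$ in the same way, starring both $p_i$ and $p_j$, or using $p_i^{**}$ if $i=j$.

By (1), differentiating such an integral in $t_j$ has three effects: it stars the $j$th factor, adds two derivatives to $g$, and divides by two. In particular,
$$\frac{\partial Z}{\partial t_j}=\frac{Q_j}2,\qquad\frac{\partial D_i}{\partial t_j}=\frac{Q_{ij}}2,\qquad K_{ij}=-c_ic_jQ_{ij}. \tag{6}$$

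For Gaussian scale mixtures, concavity of $L$ in $\mathbf t$ follows by conditioning on the scales, as in [7, 8]. A general member of $U_+$ has no such scale. We represent it instead as one coordinate of a rotation invariant vector in $\mathbb R^3$, a device familiar from Khinchin inequalities [1, 17]. The lemma itself requires only finite variance.

**Lemma 6** *If $\mathbf c$ is supported in $I_+$, then $\mathbf K\succeq\kappa\operatorname{diag}(t_i)$.*

*Proof.* We may discard the indices with $c_i=0$. First let the fourth moments be finite. An even, integrable function $f$ that is decreasing and locally absolutely continuous on $(0,\infty)$ is the first marginal of
$$f^\sharp(\xi)=-\frac{f'(\|\xi\|)}{2\pi\|\xi\|},\qquad\xi\in\mathbb R^3 .$$
For $p\in U_+$ we have
$$p^\sharp=\frac{rp}{2\pi},\qquad (p^*)^\sharp=\frac1r\,p^\sharp,\qquad (p^{**})^\sharp=\frac\tau r\,p^\sharp .$$

Let $\xi_l$ be independent with densities $p_l^\sharp$, and let $R=\|\sum_lc_l\xi_l\|$. The first coordinate of a uniform point on a sphere of radius $R$ in $\mathbb R^3$ is uniform on $[-R,R]$. So the average of $-g'''$ of that coordinate is
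$$\omega(R)=-g''(R)/R,$$
and $\omega$ is positive, bounded and continuous on $[0,\infty)$. Lift each factor in $Q_{ij}$ to $\mathbb R^3$ and use rotation invariance. For every vector $\mathbf v$ this gives
$$-\sum_{i,j}v_iv_jQ_{ij}=E\Big\{\omega(R)\Big[\Big(\sum_i\frac{v_i}{r_i}\Big)^2+\sum_i\frac{v_i^2}{r_i}\Big(\tau_i-\frac1{r_i}\Big)\Big]\Big\},$$
where $r_i$ and $\tau_i$ are evaluated at $\|\xi_i\|$. By Lemma 1 every term is non-negative.

The vector $\sum_{l\ne i}c_l\xi_l$ has mean square at most 3, so its norm is at most 2 with probability at least $1/4$. Restricting also to $\|\xi_i\|\le1$ and using (6), we obtain
$$\mathbf v^T\mathbf K\mathbf v\ge\frac12\Big(\min_{[0,3]}\omega\Big)\sum_iv_i^2t_i\int_0^1x^2\Big(p_i^*-\frac{p_i}{r_i}\Big)dx. \tag{7}$$
The integrals are positive by Lemma 1.

The derivation of (7) holds equally for variances less than one. In the general case, apply it to the strongly super-Gaussian densities proportional to $p_i(x)e^{-\varepsilon x^2}$ and let $\varepsilon\to0$. The left side converges by dominated convergence, and Fatou's lemma applies on the right. ∎

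Since $\mathbf I-\mathbf{cc}^T$ is positive semidefinite, Lemmas 5 and 6 combine as follows.

**Theorem 1** *Let $\|\mathbf c\|\le1$, let $\mathbf c$ be supported in $I_\sigma$, and put $\theta=(1-\sigma)/2$. Then*
$$-\sigma(T-\theta W)\ge\kappa\sum_it_i(1-t_i).$$

## 3 Uniqueness of Separating Local Optima for Sources of Both Types

Minimizing $\sigma L$ means minimizing the contrast to find a super-Gaussian source, and maximizing it to find a sub-Gaussian one.

**Theorem 2** *Let the sources have arbitrary densities in $U_+\cup U_-$, let $a>0$, and suppose that $I_\sigma$ is non-empty. Then the local minima of $\sigma L$ on the unit sphere are exactly the vectors $\pm\mathbf e_i$, $i\in I_\sigma$. They are non-degenerate. At every other critical point, the Hessian of $\sigma L$ on the sphere has a negative eigenvalue.*

*Proof.* By (2), $\mathbf c$ is critical if and only if $D_i=\bar D$ for all $i$ in its support $S$. By Lemma 2, all indices in $S$ then have the same type $\sigma'$, and $\sigma'(Z-\bar D)>0$.

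The Hessian $\mathcal H$ of $L$ on the sphere is the restriction of $E\{\mathbf{ss}^Tg'(y)\}-\bar D\,\mathbf I$ to the tangent space. It splits into two blocks:
$$\mathcal H=(Z-\bar D)\,\mathbf I\ \text{ off }S,\qquad \mathcal H=-\mathbf K\ \text{ on the tangent vectors supported in }S. \tag{8}$$
By (5), the second block has trace $T$, and $W=0$. If $|S|\ge2$, Theorem 1 gives $\sigma'T<0$, so that $\sigma'\mathcal H$ has a negative eigenvalue.

There are now three cases. If $\sigma'=\sigma$ and $|S|=1$, only the first block is present, and $\sigma\mathcal H$ is positive definite. If $\sigma'=\sigma$ and $|S|\ge2$, we have just found a negative eigenvalue. If $\sigma'=-\sigma$, then $I_\sigma$ lies outside $S$, so the first block is present and $\sigma\mathcal H$ is negative on it. ∎

The theorem extends to multichannel blind deconvolution with an ideal infinite equalizer, as in the single-channel setting of [3]. Here $\mathbf c$ is the combined response of the channel and the equalizer.

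**Corollary 1** *Let $s_i(k)$, $1\le i\le n$, $k\in\mathbb Z$, be independent with densities $p_i\in U_+\cup U_-$, and let $I_\sigma$ be non-empty. Every local minimum of $\sigma E\{\varphi(\sum_{i,k}c_{ik}s_i(k))\}$ on the unit sphere of $\ell^2$ has a single non-zero coefficient $c_{ik}$, and $i\in I_\sigma$.*

*Proof.* Equation (2) and Lemma 2 remain valid for infinite sums. Rotating pairs of coefficients shows that the $D_{ik}$ share one value on the support, and this value differs from $Z$. On the other hand,
$$|D_{ik}-Z|\le\int(p_i+p_i^*)(x)\min(a,C|c_{ik}x|)\,dx,$$
which tends to zero with $c_{ik}$. So the support is finite. Apply Theorem 2 to the support together with one further index of type $\sigma$. ∎

Two examples show the role of the hypotheses.

*Density crossing is not enough.* In the hierarchy of [20], the next larger classes consist of the densities that cross the Gaussian of equal variance exactly four times. Let $b(x)=e^{-x^4}P(x^2)$, where $P$ is the monic quadratic for which $\int b=\int x^2b=0$. Since $P$ is an orthogonal polynomial, $b$ has signs $+,-,+$ on $(0,\infty)$. Subtracting from $|x|$ the function $\alpha+\beta x^2$ that agrees with it at the sign changes shows that $\int|x|b<0$.

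Let $\gamma$ be the standard Gaussian density, and give two sources the density $\gamma(x)+\varepsilon\lambda^{-2}b(x/\lambda)$. For fixed $\lambda$ and small $|\varepsilon|\neq0$, this density is log-concave, has unit variance, and crosses $\gamma$ four times. It is super-Gaussian in the crossing sense if $\varepsilon>0$, and sub-Gaussian if $\varepsilon<0$. Since $\varphi(y)-|y|$ is bounded, expansion in $\varepsilon$ gives
$$L\Big(\frac{\mathbf e_1+\mathbf e_2}{\sqrt2}\Big)-L(\mathbf e_1)=\varepsilon\Big((\sqrt2-1)\int|x|b+O(1/\lambda)\Big)+O(\varepsilon^2).$$
Take $\lambda$ large and then $\varepsilon$ small, and put $\sigma=\operatorname{sign}\varepsilon$. Then even the global minimum of $\sigma L$ fails to separate. This works for every gain.

*Unimodality is needed.* For three independent random signs, $E|\mathbf c^T\mathbf s|=(c_1+c_2+c_3)/2$ near $(1,1,1)/\sqrt3$. That point is therefore a strict local maximum on the sphere. Now give three sources the strongly sub-Gaussian density proportional to $\exp(-\lambda(x^2-1)^2)$, rescaled to unit variance. As $\lambda,a\to\infty$, the contrast converges uniformly to the absolute moment for random signs. It therefore has a non-separating local maximum once $\lambda$ and $a$ are large.

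## 4 Global Convergence of Gradient Learning and FastICA

### 4.1 The gradient rule

The averaged form of the Hebbian rule of Hyvärinen and Oja [15] is
$$\mathbf w\leftarrow\mathbf w-\sigma\eta\,E\{\mathbf x\,g(\mathbf w^T\mathbf x)\},\qquad\mathbf w\leftarrow\mathbf w/\|\mathbf w\|. \tag{9}$$
Theorem 2 alone does not bound the time that (9) spends near saddle points. We obtain a bound from Theorem 1 by following volume in logarithmic coordinates, an idea used for replicator dynamics and multiplicative weights in [4, 12]. The set of trajectories that have not reached a source must expand exponentially, while the region available to it grows only polynomially.

**Theorem 3** *Let $\mathcal F\subset U_+\cup U_-$ be a finite set of densities with finite fourth moments, and let $a>0$. There are constants $\eta_0,C>0$, depending only on $\mathcal F$ and $a$, with the following property. Let the $n$ source densities lie in $\mathcal F$, let $I_\sigma$ be non-empty, and let $0<\eta\le\eta_0$. From a uniformly random start, (9) converges almost surely to a separating vector of type $\sigma$. For $\delta,\varepsilon\in(0,\frac12)$, with probability at least $1-\delta$ the $k$th iterate is within $\varepsilon$ of its limit for all*
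$$k\ge\frac C\eta\Big(n\log\frac n\delta+\log\frac1\varepsilon\Big).$$

*Proof.* Write $I=I_\sigma$, let $J$ be its complement, and put $t_J=\sum_{j\in J}t_j=1-t_I$. We take $\eta_0a\le\frac12$ and reduce $\eta_0$ further as needed. The rule multiplies $c_i$ by $1-\sigma\eta D_i>0$ and renormalizes, so the signs of the coordinates never change.

Represent $\mathbf t$ by $\mathbf u\in\mathbb R^n$, with $t_i=e^{2u_i}/\sum_je^{2u_j}$. On functions of $\mathbf t$ we then have $\partial/\partial u_j=V_j$ and $\sum_jV_j=0$. The iteration becomes
$$\Phi(\mathbf u)=\mathbf u+\boldsymbol\ell(\mathbf u),\qquad \ell_i=\log\frac{1-\sigma\eta D_i}{1-\sigma\eta Z}.$$
Since $|H_i(z)-H_i(0)|\le Cz^2$ and $p_i^*$ has finite variance, $|Z-D_i|\le Ct_i$. With Lemma 2 this gives
$$\kappa\eta t_i\le\ell_i\le C\eta t_i\quad(i\in I),\qquad\kappa\eta t_j\le-\ell_j\le C\eta t_j\quad(j\in J). \tag{10}$$
All derivatives of $g$ are bounded. The differentiation rule preceding (6) therefore gives, for $\|\mathbf c\|\le1$,
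$$|Q_j|,\ |Q_{ij}|,\ \Big|\frac{\partial Q_j}{\partial t_l}\Big|\le C,\qquad\Big|\frac{\partial Q_{ij}}{\partial t_l}\Big|\le C\quad(l\ne i,j). \tag{11}$$

*Step 1: capture.* By (10) there is a constant $\varepsilon_0>0$ such that, if $i\in I$ and $t_i\ge1-\varepsilon_0$, then $\ell_i-\ell_j\ge\kappa\eta$ for all $j\ne i$. Call such a point *captured*. A captured point remains captured, and every ratio $|c_j/c_i|$ shrinks by a factor $e^{-\kappa\eta}$ or less at each step. It is thus within $\varepsilon$ of $\pm\mathbf e_i$ after $C\eta^{-1}\log(1/\varepsilon)$ further steps. It remains to bound the time to capture.

*Step 2: decay of the other type.* By (10) and the Cauchy–Schwarz inequality,
$$\sum_{j\in J}t_je^{2\ell_j}\le t_J(1-\kappa\eta t_J/n),\qquad\sum_{i\in I}t_ie^{2\ell_i}\ge t_I(1+\kappa\eta t_I/n).$$
One of $t_I,t_J$ is at least $\frac12$, so each step multiplies $t_J/t_I$ by at most $e^{-\kappa\eta/n}$. Hence $t_J(k)\le\min\{1,e^{-\kappa\eta k/n}/t_I(0)\}$ at step $k$, and
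$$\eta\sum_{k\ge0}t_J(k)\le Cn\big(1+\log(1/t_I(0))\big). \tag{12}$$

*Step 3: expansion of volume.* Let $\mathbf B$ be the Jacobian matrix of $\boldsymbol\ell$. By (6) and (11), $|V_jD_i|$ and $|V_jZ|$ are at most $Ct_j$, so $|B_{ij}|\le C\eta t_j$. For small $\eta$, the map $\boldsymbol\ell$ is thus a contraction in the maximum norm, and $\Phi$ is injective. Moreover $|\operatorname{tr}\mathbf B^m|\le(C\eta)^m$ for all $m$. Using $\sum_jV_jZ=0$, we obtain
$$\log\det\Phi'=\operatorname{tr}\mathbf B+O(\eta^2)=-\sigma\eta T+O(\eta^2). \tag{13}$$
Here and below the implied constants do not depend on $n$.

By (5) and (6),
$$T=\sum_it_iQ_{ii}-\sum_{i,j}t_it_jQ_{ij},\qquad W=\frac1Z\sum_jt_jQ_j(D_j-\bar D).$$
Set the coordinates in $J$ to zero, without renormalizing. The terms with an index in $J$ contribute at most $Ct_J$, and by (6) and (11) the remaining terms change by at most $Ct_J$ in total. At a point that is not captured, $\sum_{i\in I}t_i(1-t_i)\ge\varepsilon_0(1-t_J)$. Theorem 1 therefore gives
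$$-\sigma(T-\theta W)\ge\kappa-Ct_J. \tag{14}$$

One step changes $t_j$ by $-2\sigma\eta t_j(D_j-\bar D)+O(\eta^2t_j)$. By (6) and (11), it changes $\log Z$ by
$$\Delta\log Z=-\sigma\eta W+O(\eta^2).$$
Combining this with (13) and (14), and taking $\eta_0$ small, we find that at every point not captured,
$$\log\det\Phi'\ge\eta(\kappa-Ct_J)+\theta\,\Delta\log Z. \tag{15}$$
Along a trajectory the last term telescopes, and its sum is bounded because $\kappa\le Z\le a$.

*Step 4: the available volume.* Take the initial $\mathbf c$ to be $\mathbf z/\|\mathbf z\|$, with $\mathbf z$ standard Gaussian, and put $u_i=\log|z_i|$. The density of $\mathbf u$ is at most one, and $E\{e^{|u_i|/2}\}<\infty$. Let $\nu=n\log(n/\delta)\ge n$. By Markov's inequality and the bounded density of $z_i$, for any fixed $i\in I$ the conditions
$$\|\mathbf u\|_1\le C\nu,\qquad\|\mathbf z\|^2\le8n/\delta,\qquad|z_i|\ge\delta/8$$
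hold together with probability at least $1-\delta/2$. They make the right side of (12) at most $C\nu$.

Let $N=\lceil\lambda\nu/\eta\rceil$, with $\lambda\ge1$ to be chosen. Let $\Omega$ be the set of $\mathbf u$ that satisfy these conditions and are not captured within $N$ steps. By (12) and (15), the Jacobian determinant of the injective map $\Phi^N$ is at least $\exp((\kappa\lambda-C)\nu)$ on $\Omega$.

By (10), $\|\boldsymbol\ell\|_1\le C\eta$. So $\Phi^N(\Omega)$ lies in an $\ell^1$ ball of radius $C\lambda\nu$, whose volume is
$$(2C\lambda\nu)^n/n!\le\exp\big((C+\log\lambda)\nu\big).$$
It follows that
$$\Pr(\Omega)\le\operatorname{vol}(\Omega)\le\exp\big((C+\log\lambda-\kappa\lambda)\nu\big)\le e^{-\nu}\le\delta/2$$
for a large enough constant $\lambda$. With Step 1 this proves the bound. Letting $\delta\to0$ gives almost sure convergence. ∎

The dependence on $n$ is optimal for (9) up to logarithmic factors. At a random start, $\max_it_i\le C(\log n)/n$ with probability tending to one. By (10), $1/\max_it_i$ falls by at most $C\eta$ per step, so at least $\kappa n/(\eta\log n)$ steps are needed.

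### 4.2 FastICA

The one-unit FastICA iteration [13] has no step size:
$$\mathbf w\leftarrow E\{g'(\mathbf w^T\mathbf x)\}\,\mathbf w-E\{\mathbf x\,g(\mathbf w^T\mathbf x)\},\qquad\mathbf w\leftarrow\mathbf w/\|\mathbf w\|. \tag{16}$$
The overall sign is a convention. In source coordinates the map is
$$F(\mathbf c)=\mathbf h/\|\mathbf h\|,\qquad h_i=c_im_i,\qquad m_i=Z-D_i .$$
By Lemma 2, $\mathbf h\ne0$ on the sphere, so $F$ is continuously differentiable. Its fixed points, up to sign, are the critical points of $L$. At such a point, with the sign chosen to make it fixed, the derivative of the map on the tangent space is
$$\mathbf I-\mathcal H/(Z-\bar D), \tag{17}$$
as in [23]. The proof of Theorem 2 shows that (17) vanishes at separating points and has an eigenvalue greater than one at every other critical point. Thus for any sources in $U_+\cup U_-$, the linearly stable fixed points are exactly the separating vectors. For super-Gaussian sources we can control the whole trajectory.

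**Theorem 4** *Let the sources have arbitrary densities in $U_+$, and let $a>0$. Every step of (16) from a non-critical point strictly decreases $L$, and the iteration converges from every start. For almost every start the limit is a separating vector.*

*Proof.* *Step 1: descent.* By Lemma 2, $m_i>0$ on the support of $\mathbf c$, so $F$ preserves the support and the signs. On the relative interior of each face of the simplex,
$$\frac{\partial L}{\partial t_i}=\frac{D_i}2,\qquad\frac{\partial^2L}{\partial t_i\partial t_j}=-\frac{K_{ij}}{4c_ic_j}.$$
By Lemma 6, $L$ is strictly concave in $\mathbf t$ there. Each open face therefore contains at most one critical $\mathbf t$, and there are finitely many critical points on the sphere.

The next iterate is $t_i^+=t_im_i^2/\sum_jt_jm_j^2$. By concavity,
$$L(F(\mathbf c))-L(\mathbf c)\le-\frac12\sum_im_i(t_i^+-t_i)=-\frac{\sum_{i,j}t_it_j(m_i-m_j)^2(m_i+m_j)}{4\sum_jt_jm_j^2}.$$
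This is negative unless $\mathbf c$ is critical. Hence every limit point of a trajectory is critical, and so is fixed by $F$. It follows that the steps tend to zero. Since the limit points are finite in number, the trajectory converges.

*Step 2: non-singularity.* We show that $F$ is a local diffeomorphism wherever all $c_i\ne0$. We may assume that all $c_i>0$. We have
$$h_i=E\{\psi'(s_i)-s_i\psi(s_i)\},\qquad\psi(x)=E\{g(c_ix+Y_i)\}.$$
Put $g_1(v)=vg'(v)$. For $j\ne i$, let $Y_{ij}$ be $Y_i$ with $s_j$ replaced by an independent variable of density $p_j^*$. Differentiating in $\mathbf c$ and using (1),
$$\sum_lc_l\partial_l\psi(x)=E\{g_1(c_ix+Y_i)\},\qquad-\partial_j\psi(x)=c_jE\{-g''(c_ix+Y_{ij})\}.$$
Both $g_1$ and $-g''$ are strictly star-shaped, since
$$g_1(v)/v=a\operatorname{sech}^2(av),\qquad -g''(v)/v=2a^2\operatorname{sech}^2(av)\tanh(av)/v .$$
Each $p_l(\sqrt x)$ is convex. So is $p_j^*(\sqrt x)$, whose derivative is $-p_j(\sqrt x)/2$. Applying Lemma 3(a) once for each remaining source, and then Lemma 3(b), we obtain
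$$\sum_lc_l\partial_lh_i>0,\qquad\partial_jh_i<0\quad(j\ne i). \tag{18}$$

Suppose that $F'\mathbf v=0$ for a tangent vector $\mathbf v$. Then $\mathbf h'\mathbf v=\beta\mathbf h$ for some $\beta$, and after changing the sign of $\mathbf v$ we may assume $\beta\ge0$. If $\mathbf v$ has a negative entry, choose $\lambda>0$ so that $\mathbf v+\lambda\mathbf c$ is non-negative with some entry $i$ equal to zero. The second inequality in (18) makes the $i$th entry of $\mathbf h'(\mathbf v+\lambda\mathbf c)$ non-positive, while the first makes it positive. So $\mathbf v\ge0$, and $\mathbf c^T\mathbf v=0$ forces $\mathbf v=0$.

The coordinate hyperplanes are null sets. Hence the preimage under $F$ of any null set is null.

*Step 3: the exceptional starts.* We follow the usual scheme for avoiding unstable fixed points [19], with a direct local argument because $F'$ may be singular at such a point. Let $\bar{\mathbf c}$ be a non-separating critical point. By (8), (17) and Lemma 6, its tangent space is an orthogonal sum $E_0\oplus E_1$ with $E_1\neq\{0\}$. The derivative $F'$ vanishes on $E_0$, and on $E_1$ it is symmetric with all eigenvalues greater than one.

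Work in a small closed ball around $\bar{\mathbf c}$, in coordinates given by projection on the tangent space. There $F$ differs from its linearization by a map with arbitrarily small Lipschitz constant. Suppose that the difference $\mathbf d_0+\mathbf d_1$ of two points satisfies $\|\mathbf d_0\|\le\|\mathbf d_1\|$. Then the difference of their images does too, and $\|\mathbf d_1\|$ grows by at least a fixed factor greater than one.

The closed set of points whose trajectories stay in the ball therefore meets each translate of $E_1$ at most once. By Fubini's theorem it is null. A trajectory converging to $\bar{\mathbf c}$ must enter this set, so by Step 2 the starts of such trajectories form a null set. There are only finitely many $\bar{\mathbf c}$, which completes the proof. ∎

## 5 Conclusion

For independent, non-Gaussian, unimodal sources of finite variance that are strongly sub- or super-Gaussian, the one-unit log cosh contrast has no spurious optimum of a type that is present in the mixture. The sources need not share a density or a type. With finite fourth moments and a fixed finite set of densities, gradient learning with a small constant step reaches a source in $O(n\log n)$ iterations with high probability. For strongly super-Gaussian sources, FastICA converges to a source from almost every start. Exact deflation leaves a model of the same form, so the results apply to each extraction in turn.

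When sub-Gaussian sources are present, we have shown that every non-separating fixed point of FastICA is linearly unstable. We have not proved that the undamped iteration converges in that case.
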